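# The Iterates of the Continued Fraction Isometry Are Asymptotically Independent

Claude

*Autonomous unpublished manuscript*

## Joint Laws for Linear and Jump Complexity

**Abstract** — Vielhaber's isometry $\mathbf K$ maps a sequence over $\mathbb F_q$ to an encoding of its continued fraction expansion. He suggested that a pseudorandom sequence $a$ should also have random-looking iterates $\mathbf K(a),\mathbf K^2(a),\dots$. We ask whether these provide statistically new tests, although each determines all the others. For uniformly distributed $a$, over every finite field, they do. There is a constant $C=C(q)$ such that, for $N\ge C^rk$, the $k$ symbols after position $N$ in $a,\mathbf K(a),\dots,\mathbf K^r(a)$ are within total variation distance $q^{-k}$ of $(r+1)k$ independent uniform symbols. For fixed $r$, this window length is optimal up to a constant factor.

It follows that the iterates are almost surely jointly normal, and that the jump complexities of $r$ consecutive iterates obey a Law of the Iterated Logarithm whose limit set is the Euclidean unit ball. We also obtain a zero–one law for simultaneous large deviations of their linear complexities.

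## I. Introduction

Let $q$ be a prime power, $t=x^{-1}$, $\mathcal O=\mathbb F_q[[t]]$ and $\mathbb S=t\mathcal O$. We identify $a\in\mathbb F_q^\infty$ with $\sum_{i\ge1}a_it^i\in\mathbb S$. The fractional part of a Laurent series $y$ is $\{y\}\in\mathbb S$, and the length of a word $w$ is $|w|$. Two random variables are *$\delta$-close* if their laws have total variation distance at most $\delta$. Constants depend only on $q$, unless stated otherwise.

A polynomial $A=\alpha_dx^d+\dots+\alpha_0$ of degree $d\ge1$ is encoded by the *block* $\pi(A)=0^{d-1}\alpha_d\dots\alpha_0$ of length $2d$. For $a=1/(A_1+1/(A_2+\cdots))$ put
$$\mathbf K(a)=\pi(A_1)\pi(A_2)\dots,$$
followed by $0^\infty$ if the expansion is finite. Vielhaber [10, Th. 6] proved that $\mathbf K$ is an *isometry*: it preserves the position at which two sequences first differ. Thus it permutes the words of each length and preserves the uniform measure. The linear complexity profile of $a$ can be read off from $\mathbf K(a)$.

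Since $\mathbf K$ maps the sequence space to itself, it can be iterated, and [10, §IV.D] proposes to examine every $\mathbf K^j(a)$. For uniform $a$, each iterate is uniform. But the first $n$ symbols of one iterate fix the first $n$ symbols of all the others. For instance, all iterates begin with the same number of zeroes. This leads to our question:

*What is the joint distribution of $a,\mathbf K(a),\mathbf K^2(a),\dots$ at the same positions, far from the origin?*

*History.* The metric theory of a single linear complexity profile is due to Niederreiter [7], and [10] adds the Law of the Iterated Logarithm for the jump complexity. Niederreiter [8] showed by counterexamples that a randomness property of the profile and $\infty$-distribution of the sequence are *logically* independent. Bergelson and Son [2] proved that almost every real number is jointly normal for its digits and its continued fraction. They pair the $n$-th digit with the $n$-th partial quotient, and these describe the number at different precisions. Here all expansions are read at the same precision. We know of no earlier joint limit law for the iterates of $\mathbf K$.

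The paper is organized as follows.

Section II describes what $\mathbf K$ remembers of a prefix by four parameters. Section III shows that three of them equidistribute. Section IV shows that two different continuations of a random prefix lead to almost independent memories.

Section V contains the main result, the Independence Theorem. Section VI applies it to normality and to linear and jump complexity.

## II. The Memory of $\mathbf K$

### A. Complete Words and Marks

A word is *complete* if it is a concatenation of blocks. Its *degree* is then half its length. A word is *open* if it is a proper prefix of a block. The empty word is both complete and open. Every word is uniquely a complete word followed by an open word, its *tail*. We call $d$ a *mark* of $b$ if $b_1\dots b_{2d}$ is complete.

**Lemma 1.** *(i) For uniform $b\in\mathbb F_q^\infty$, the events "$d$ is a mark", $d\ge1$, are independent and have probability $1-1/q$. Given the marks, the blocks are independent and uniform among those of their degrees.*

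*(ii) The first $d-1$ symbols of a uniform complete word of degree $d$ are uniform.*

*Proof.* (i) The blocks are i.i.d. A given block of degree $i$ has probability $q^{-2i}$, so the degree is $i$ with probability $(q-1)q^{-i}$.

(ii) Read only the symbols in the first halves of the blocks. Then $d$ is a mark if and only if the $d$-th symbol read is nonzero. Its position in $b$ is at least $d$ and is determined by the preceding symbols. So the event is independent of $b_1\dots b_{d-1}$. $\square$

Let $w$ be open, with $|w|<N$ and $|w|\equiv N \bmod 2$. By (i), a uniform word of length $N$ satisfies
$$P(\text{tail}=w)=(1-1/q)\,q^{-|w|},\qquad P(|\text{tail}|>k)\le q^{-k/2}.\tag{1}$$
Given the tail, the complete part is uniform.

### B. Sections and States

The *section* of an isometry $\Phi$ at a word $u$ is the isometry $\Phi|_u$ defined by $\Phi(us)=\Phi(u)\,\Phi|_u(s)$. We have
$$(\Phi|_u)|_v=\Phi|_{uv},\qquad(\Phi\Psi)|_u=\Phi|_{\Psi(u)}\Psi|_u,\qquad(\Phi|_u)^{-1}=\Phi^{-1}|_{\Phi(u)}.$$
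For $\eta\in\mathbb S$, the map $\varphi_\eta(\zeta)=\zeta/(1+\eta\zeta)$ is an isometry of $\mathbb S$. Let $\Lambda$ be the compact group $\{\pm y^2: y\in\mathcal O^\times\}$.

Let $c=\pi(A_1)\dots\pi(A_\ell)$ have degree $d$. Let $P/Q$ and $P'/Q'$ be its last and second last convergents, computed by the usual recursion without normalization. Put
$$\xi(c)=P/Q,\qquad\eta(c)=Q'/Q,\qquad\lambda(c)=(-1)^\ell x^{2d}/Q^2\in\Lambda .$$

**Lemma 2.** *For complete words $c,c'$ and $z\in\mathbb F_q^\infty$,*
$$\mathbf K^{-1}(cz)=\xi(c)+t^{2\deg c}\lambda(c)\,\varphi_{\eta(c)}(\mathbf K^{-1}z),\tag{2}$$
$$\lambda(cc')=\frac{\lambda(c)\lambda(c')}{(1+\eta(c)\xi(c'))^2},\qquad\eta(c\,\pi(A))=\frac1{A+\eta(c)},\tag{3}$$
$$\xi(cc')\equiv\xi(c)\bmod t^{2\deg c},\qquad\eta(cc')\equiv\eta(c')\bmod t^{2\deg c'}.\tag{4}$$
*If $c$ is uniform of degree $d$, then each of $\xi(c)$ and $\eta(c)$ is uniform in $\mathbb S$ modulo $t^d$.*

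*Proof.* With $\zeta=\mathbf K^{-1}z$ we have $\mathbf K^{-1}(cz)=(P+P'\zeta)/(Q+Q'\zeta)$, and $P'Q-PQ'=(-1)^\ell$. This gives (2). The identity $Q(cc')=Q(c)Q(c')+Q'(c)P(c')$ gives (3).

Finally, $\xi(c)=\mathbf K^{-1}(c0^\infty)$, and $\eta(c)$ is the value of $\xi$ at the word with the same blocks in reverse order. The remaining claims follow from the isometry property and Lemma 1(ii). $\square$

Let $b=cw$ have length $N$ and tail $w$. Its *state* is
$$X(b)=(w,\lambda,\eta,\beta)=\big(w,\ \lambda(c),\ \eta(c),\ \{x^N\xi(c)\}\big).$$
For any quadruple $X$ with $w$ open, $\lambda\in\Lambda$ and $\eta,\beta\in\mathbb S$, define an isometry $\sigma_X$ by
$$\sigma_X^{-1}(z)=\beta+\big\{x^{|w|}\lambda\,\varphi_\eta(\mathbf K^{-1}(wz))\big\}.\tag{5}$$
By (2), $\mathbf K^{-1}|_b=\sigma_{X(b)}^{-1}$. Equivalently, $\mathbf K|_u=\sigma_{X(\mathbf Ku)}$.

The *slow part* of $X$ at level $k\ge1$ is
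$$Y_k=(w,\ \lambda\bmod t^{2k},\ \eta\bmod t^{2k})\quad\text{if }|w|\le k,\qquad Y_k=*\quad\text{otherwise.}$$
It takes at most $q^{5k}$ values. If $Y_k(b)\ne *$, then by (3) $Y_k(bs)$ is a function of $Y_k(b)$ and $s$.

The *germ* of an input word $u$ is
$$\Gamma(u)=(\text{tail of }\mathbf K(u),\ \mathbf K|_u).$$
It evolves by $\Gamma(uy)=\Gamma(u)\cdot y$, where
$$(w,\sigma)\cdot y=(\text{tail of }w\,\sigma(y),\ \sigma|_y).$$
The germ *at depth $k$*, written $\Gamma_k$, retains the tail and the action of the isometry on $\mathbb F_q^k$. Thus $\Gamma_k(uy)$ is a function of $\Gamma_{k+|y|}(u)$ and $y$. By (5), if $h\ge k$ and $Y_h\neq *$, then $Y_h$ and the first $k$ digits of $\beta$ determine $(w,\sigma_X)$ at depth $k$.

### C. The Ideal Law

Fix a parity. An *ideal state* has four independent components:

- $\lambda,\eta,\beta$ are Haar distributed on $\Lambda,\mathbb S,\mathbb S$;
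- each open word $w$ whose length has the given parity has probability $(1-1/q)q^{-|w|}$.

These probabilities sum to one, since a uniform word of length $e$ is open with probability $q^{-\lfloor e/2\rfloor}$. Again $P(|w|>k)\le q^{-k/2}$.

An *ideal germ* is $(w,\sigma_X)$ for an ideal state $X$. When a word is compared with the ideal law, the parity is that of its length.

## III. Equidistribution of the Slow Part

### A. The Multiplier $\lambda$

For a continuous character $\chi$ of $\Lambda$, put $\psi(y)=\chi(y^{-2})$ for $y\in\mathcal O^\times$. Let $f\ge1$ be minimal such that $\psi$ is trivial on $1+t^{f+1}\mathcal O$.

We need cancellation at a rate independent of $\chi$. In the spirit of Dolgopyat [3], it comes from the nonlinear factor $1+\eta\xi$ in (3).

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. Let $\chi\ne1$, let $p,p'$ be complete words, and let $c$ be a uniform complete word of degree $d\ge24f$. Then*
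$$|E\,\chi(\lambda(pcp'))|\le q^{-\varepsilon_0d}.$$

*Proof.* Write $\chi\lambda$ for $\chi\circ\lambda$.

*The case $f=1$.* By (3), $\chi\lambda$ is multiplicative on complete words, and
$$\chi\lambda(\pi(A))=\chi(-1)\,\psi(A/x^{\deg A}).$$
For uniform $A$ of a given positive degree, $A/x^{\deg A}$ is uniform in $(\mathcal O/t^2)^\times$. So the expectation vanishes if $\psi\ne1$.

If $\psi=1$, then $q$ is odd and $\chi(-1)=-1$. The number of blocks of $c$ is $1+\mathrm{Bin}(d-1,1-1/q)$, so the expectation has modulus $(1-2/q)^{d-1}$.

*The case $f\ge2$, one cut.* Assume for the moment only that $d\ge3f$. For $0\le e\le f-2$, the first mark $\ge f$ equals $f+e$ with probability $(1-1/q)q^{-e}$. Condition on this event and cut $c=c_1c_2$ at that mark.

The two parts are independent. The word $c_2$ is uniform of degree at least $f$. The word $c_1$ is uniform of degree $f+e$, conditioned on an event of probability $q^{-e}$. By (3) and (4),
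$$\chi\lambda(pcp')=\chi\lambda(pc_1)\,\chi\lambda(c_2p')\,\psi(1+yz),\qquad y=\eta(c_1),\quad z=\xi(c_2).$$
The last factor depends only on $y$ and $z$ modulo $t^f$. By Lemma 2, $z$ is uniform modulo $t^f$, and each class of $y$ has probability at most $q^{e-f+1}$.

For $z$ uniform in $\mathbb S$, the element
$$\frac{1+yz}{1+y'z}=1+(y-y')\varphi_{y'}(z)$$
is uniform in the group $1+(y-y')\mathbb S$. If $y\not\equiv y'\bmod t^f$, this group contains $1+t^f\mathcal O$, so $\psi$ has mean zero on it. Apply Cauchy–Schwarz in $c_2$, and let $y'$ be an independent copy of $y$. The squared modulus of the conditional expectation is then at most
$$P(y\equiv y'\bmod t^f)\le q^{e-f+1}.$$
Hence, for all $p,p'$ and all $d\ge3f$,
$$|E\,\chi\lambda(pcp')|\le\theta_f:=q^{1-f}+\sum_{e=0}^{f-2}(1-1/q)\,q^{-e}q^{(e-f+1)/2}.\tag{6}$$
Here $\theta_f<1$ and $\theta_f\le3q^{(1-f)/2}$.

*The case $f\ge2$, many cuts.* Let $d\ge 24f$ and $J=\lfloor d/(6f)\rfloor-1$, so that $fJ\ge d/12$. Call $i\in\{0,\dots,J-1\}$ *good* if both intervals
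$$(6fi+f,\ 6fi+2f]\quad\text{and}\quad(6fi+5f,\ 6fi+6f]$$
contain marks. These events are independent and have probability $\gamma=(1-q^{-f})^2$.

For good $i$, let $c^{(i)}$ be the part of $c$ from the first mark in the first interval to the last mark in the second. Condition on the good indices, on the endpoints of these parts, and on everything outside them. The $c^{(i)}$ are then independent uniform complete words of degree at least $3f$. They are separated by fixed complete words of degree at least $f$.

For complete words $v,v',v''$ with $\deg v'\ge f$, (3) and (4) give
$$\chi\lambda(vv'v'')=\chi\lambda(vv')\,\chi\lambda(v'v'')/\chi\lambda(v').$$
So $\chi\lambda(pcp')$ is a constant of modulus one times a product of independent factors, one for each good $i$, to which (6) applies. Therefore
$$|E\,\chi\lambda(pcp')|\le(1-\gamma+\gamma\theta_f)^J.$$
The base is less than $1$, and at most $2q^{-f}+3q^{(1-f)/2}$. It is therefore at most $q^{-\varepsilon_1f}$, with one $\varepsilon_1>0$ for all $f\ge2$. $\square$

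### B. Forgetting a Prefix

**Proposition 4.** *There is an integer $C_1$ with the following property. If $p$ has a tail of length at most $k$, and $s$ is uniform of length $n\ge C_1k$, then $Y_k(ps)$ is $q^{-k}$-close to the slow part of an ideal state.*

*Proof.* Except with probability $q^{-3k}$, any unfinished block of $p$ is completed within $8k$ further symbols. Condition on the resulting complete word $\tilde p$. The remaining word is uniform.

By (1), every tail of length at most $k$ has exactly its ideal probability, and hence so has the value $*$. Condition on such a tail. Between $\tilde p$ and the tail lies a uniform complete word $\tilde c$ of degree $\tilde d\ge(n-9k)/2$. By Lemma 2, $\eta(\tilde p\tilde c)$ is exactly uniform modulo $t^{2k}$.

Cut $\tilde c=cp'$ at its last mark $d\le\tilde d-k$. Except with probability $q^{-3k}$, we have $d>\tilde d-4k$. By (4), the word $p'$ determines $\eta(\tilde p\tilde c)\bmod t^{2k}$. Given $p'$, the word $c$ is uniform of degree $d$.

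The image of $\Lambda$ modulo $t^{2k}$ has at most $q^{2k}$ characters, all with $f\le2k$. By Lemma 3 and Fourier inversion, $\lambda(\tilde pcp')\bmod t^{2k}$ is conditionally $q^{2k-\varepsilon_0d}$-close to uniform. For large $C_1$ this is at most $q^{-3k}$. The total error is at most $3q^{-3k}\le q^{-k}$. $\square$

## IV. Two Continuations of One Prefix

### A. A Group of Isometries

Let $\mathcal G$ be the set of maps $\beta+\lambda\varphi_\eta$ with $\beta,\eta\in\mathbb S$ and $\lambda\in\Lambda$. These are the Möbius maps given by matrices with diagonal entries in $\mathcal O^\times$, off-diagonal entries in $\mathbb S$, and determinant in $\Lambda$. Hence $\mathcal G$ is a compact group of isometries of $\mathbb S$. The derivatives $\lambda/(1+\eta\zeta)^2$ of its elements take values in $\Lambda$.

Reduction modulo $t^i$ maps $\mathcal G$ onto a finite subgroup of $\mathrm{PGL}_2(\mathcal O/t^i)$. Its elements correspond bijectively to the triples $(\beta,\lambda,\eta)$ modulo $t^i$. So independent Haar distributed parameters give the Haar measure of $\mathcal G$.

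### B. The Two Branches Decouple

Put $C_2=26(C_1+1)$.

**Proposition 5.** *Let $\Gamma$ be an ideal germ and let $n\ge C_2k$ be even. Let $y,y'\in\mathbb F_q^n$ differ in one of their first $k$ places. Then, at depth $k$, the pair $(\Gamma\cdot y,\Gamma\cdot y')$ is $q^{-k}$-close to two independent ideal germs of the same parity as $\Gamma$.*

*Proof.* Let $\Gamma=(w,\sigma)$ come from the ideal state $(w,\lambda,\eta,\beta)$. Except with probability $q^{-4k}$, we have $e=|w|\le M:=8k$. Fix such a $w$.

Put $e$ fresh uniform digits in front of $\beta$ to obtain $\beta^0$. Then $g=(\beta^0+\lambda\varphi_\eta)^{-1}$ is Haar distributed in $\mathcal G$. Formula (5) says that $\sigma^{-1}=(g^{-1}\mathbf K^{-1})|_w$. Thus $\sigma=(\mathbf Kg)|_v$, where $v$ is the word of length $e$ with $\mathbf Kg(v)=w$. Consequently,
$$\Gamma\cdot y=\big(\text{tail of }\mathbf Kg(vy),\ \ \mathbf K|_{g(vy)}\circ g|_{vy}\big),\tag{7}$$
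and likewise for $y'$.

*Independence.* Put $z=vy0^\infty$, $z'=vy'0^\infty$ and $\delta=z'-z$. Then $\delta\in t^j\mathcal O^\times$ for some $j\le9k$. Choose $\alpha,\alpha'$ independently and uniformly in $t^M\mathbb S$, and define $\rho\in\mathcal G$ by
$$\rho(\zeta)=z+\delta^2\alpha+\varphi_{\alpha'}(\zeta-z).$$
This map fixes all words of length $M$, and it depends on $g$ only through $v$. Given $v$, the law of $g$ is invariant under right multiplication by any element of $\mathcal G$ fixing $v$. So we may replace $g$ by $\tilde g=g\rho$ in (7).

Now fix $g$. We have
$$\rho(z)=z+\delta^2\alpha,\qquad\rho(z')=z'+\delta^2\alpha-\delta^2\varphi_\delta(\alpha').$$
These points are independent and uniform in $z+t^{M+2j}\mathbb S$ and $z'+t^{M+2j}\mathbb S$. Hence $U=\tilde g(z)$ and $U'=\tilde g(z')$ are independent. Each consists of at most $26k$ fixed digits followed by uniform digits.

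Let $\kappa\in\Lambda$ be the derivative of $g$ at $z$. The derivative of $\tilde g$ at $z$ is congruent to $\kappa$ modulo $t^M$. Taylor's formula therefore gives
$$\tilde g|_{vy}(s)\equiv\{x^{e+n}U\}+\kappa s\pmod{t^{k+1}}.$$
At depth $k$, the germ (7) is thus a function of $U$ alone. In the same way, the germ for $y'$ is a function of $U'$ alone. So the two are independent given $w$ and $g$.

*The marginals.* Let $b=\mathbf K(U_1\dots U_{e+n})$ have state $(w_1,\lambda_1,\eta_1,\beta_1)$. At depth $k$, the inverse of the isometry in (7) is
$$\zeta\mapsto\kappa^{-1}\big(\sigma_{X(b)}^{-1}(\zeta)-\{x^{e+n}U\}\big).$$
The polynomial part of the expression in braces in (5) does not depend on the argument of $\sigma_X^{-1}$. Moving $\kappa^{-1}$ inside those braces therefore changes only the constant term. Also, $\{x^{e+n}U\}$ is uniform and independent of $b$. So, at depth $k$, (7) is the germ of the state
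$$(w_1,\ \lambda_1/\kappa,\ \eta_1,\ \beta_2),$$
with $\beta_2$ uniform and independent of $b$.

Apply Proposition 4 to $b$ at level $26k$. The length $e+n$ has the parity of $e$, and division of $\lambda$ by $\kappa$ preserves the ideal law. Hence this germ is $(q^{-26k}+q^{-13k})$-close to ideal at depth $k$. The same holds for $y'$. The total error is at most $q^{-4k}+4q^{-13k}\le q^{-k}$. $\square$

## V. Iterated Application of $\mathbf K$

### A. The Germs of the Iterates

We argue by induction on the number of iterates, taking $b=\mathbf K(a)$ as the random variable. The later iterates have decoupling branches, which makes them independent of the slow part of $X(b)$. The randomness of $\lambda$ then makes $\beta$ uniform.

The last step adapts an idea used for real fractal measures by Hochman [6] and by Algom, Rodriguez Hertz and Wang [1]: Fourier coefficients become small after a random change of scale.

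**Theorem 6.** *There is an integer $C_0\ge C_1$ with the following property. Let $k\ge\max(r,1)$, and let $u_0$ be a word such that $\mathbf K(u_0),\dots,\mathbf K^r(u_0)$ have tails of length at most $k$. Let $u$ be $u_0$ followed by $n\ge C_0^rk$ uniform symbols. Then*
$$\big(\Gamma_k(u),\ \Gamma_k(\mathbf Ku),\ \dots,\ \Gamma_k(\mathbf K^{r-1}u)\big)$$
*is $q^{-k}$-close to $r$ independent ideal germs at depth $k$.*

*Proof.* The case $r=0$ is empty. Let $r\ge1$, assume the theorem for $r-1$, and put $D=C_0^{r-1}$. Let $b(n)$ denote $\mathbf K(u_0)$ followed by $n$ uniform symbols. This is the law of $\mathbf K(u)$. Put
$$Z_h(b)=\big(\Gamma_h(b),\dots,\Gamma_h(\mathbf K^{r-2}b)\big).$$
Its *ideal law* is that of $r-1$ independent ideal germs. By induction, $Z_h(b(n))$ is $q^{-h}$-close to ideal whenever $h\ge k$ and $n\ge Dh$.

*Step 1: two branches.* Let $h\ge k$, $l=30h$ and $n_1=C_2l$. Suppose that
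$$n\ge C_3Dh,\qquad C_3:=60C_2+30+C_1 .$$
Let $b'=b(n-n_1)$, and let $s,s'$ be independent uniform words of length $n_1$.

At a cost of $q^{-l}$, replace $Z_{n_1+l}(b')$ by independent ideal germs $(w_i,\tau_i)$, $1\le i<r$. The $i$-th component of $Z_l(b's)$ is then $(w_i,\tau_i)\cdot y_i$ at depth $l$, where $y_i=\tau_{i-1}\cdots\tau_1(s)$. Define $y_i'$ in the same way from $s'$.

Except with probability $q^{-l}$, the words $s,s'$ differ in their first $l$ places. Then so do $y_i,y_i'$, since the $\tau_i$ are isometries. Apply Proposition 5 for $i=1,\dots,r-1$, each time conditioning on $s,s'$ and the earlier germs. It follows that
$$\big(s,\ s',\ Z_l(b's),\ Z_l(b's')\big)$$
is $(r+1)q^{-l}$-close to four independent variables, the last two being ideal.

Let $F$ and $G$ be real functions bounded by $1$, where $F$ has mean zero under the ideal law of $Z_h$. Apply Cauchy–Schwarz and expand the square. Since $2(r+1)\le q^{2h}$, we get
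$$E_{b'}\big|E_s\,G(s)F(Z_h(b's))\big|\le\big(2(r+1)q^{-l}\big)^{1/2}\le q^{-14h}.\tag{8}$$

*Step 2: the slow part.* We claim that, for $h\ge k$ and $n\ge C_3Dh$,
$$(Y_h,Z_h)(b(n))\ \text{ is }4q^{-h/2}\text{-close to the product of the ideal laws.}\tag{9}$$

Write $b(n)=b's$ as in Step 1, and write $(Y,Z)$ for the pair in (9). Let $\nu$ be the ideal law of $Z$. For a set $\mathcal E$ of pairs put
$$F_y(z)=1_{\mathcal E}(y,z)-\nu\{z':(y,z')\in\mathcal E\}.$$
Then $E\,F_Y(Z)$ is the difference between the probabilities of $\mathcal E$ under the law of $(Y,Z)$ and under $\mathrm{law}(Y)\otimes\nu$.

If $y'=Y_h(b')\ne*$, then $Y=T(y',s)$ for a fixed function $T$. Therefore
$$|E\,F_Y(Z)|\le P(Y_h(b')=*)+\sum_{y'\ne *}\sum_yE_{b'}\big|E_s\,1_{T(y',s)=y}\,F_y(Z_h(b's))\big|.$$
By Proposition 4 and (8), this is at most $q^{-h/2}+q^{-h}+q^{10h-14h}$. Also, $Y$ is $q^{-h}$-close to ideal by Proposition 4. This proves (9).

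*Step 3: the translation.* Put $h=12k$ and $C_0=48+60C_3$, and let $n\ge C_0Dk$.

In place of $\beta$ we use $B=\sigma_X^{-1}(0)$. By (5), $B-\beta$ is a function of $(w,\lambda,\eta)$. So in an ideal state $B$ is uniform and independent of the slow part. Unless $Y_h=*$, the germ at depth $k$ is determined by $Y_h$ and the first $k$ digits of $B$.

Let $\omega(y)$ be the value of a fixed nontrivial additive character of $\mathbb F_q$ at the coefficient of $t$ in $y$. The nontrivial characters of the first $k$ digits of $B$ are $\omega(RB)$, where $0\ne R\in\mathbb F_q[x]$ and $\deg R<k$. We show that, at $b=b(n)$ and for every complex function $F$ bounded by $1$,
$$\big|E\,\omega(RB)\,F(Y_h,Z_h)\big|\le6q^{-h/2}.\tag{10}$$

This time write $b=b's$ with $|s|=4h$. Let $b'$ have state $(w,\lambda,\eta,\beta)$, and put $e=|w|$. By (5),
$$B(b's)=\big\{x^{4h}\beta+x^{4h+e}\lambda V(s)\big\},\qquad V(s)=\varphi_\eta(\mathbf K^{-1}(ws0^\infty)).$$
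Since $\omega$ is trivial on polynomials, the left side of (10) is at most $E_{b'}\Theta$. Here $\Theta=1$ if $e>h$, and otherwise
$$\Theta=\Big|E_s\,\omega\big(Rx^{4h+e}\lambda V(s)\big)\,F\big(Y_h(b's),Z_h(b's)\big)\Big|.$$

The quantity $\Theta\in[0,1]$ is a function of $Y_{5h}(b')$ and $Z_{5h}(b')$. We have $n-4h\ge5C_3Dh$. By (9) at level $5h$, we may take these two variables to be independent and ideal, at a cost of at most $4q^{-h/2}$. The event $e>h$ then contributes at most $q^{-h/2}$.

Suppose that $e\le h$. Let $\gamma$ be uniform in the additive group $t^{2h}\mathbb F_q[[t^2]]$. Then $1+\gamma$ is a square in $\mathcal O^\times$: by Hensel's lemma for odd $q$, and by the Frobenius map for even $q$. Replacing $\lambda$ by $\lambda(1+\gamma)$ therefore preserves the ideal law. It also leaves $Y_h(b')$, and hence the factor $F$, unchanged. Expanding the square gives
$$E_\gamma\Theta^2\le E_{s,s'}\,|E_\gamma\,\omega(\gamma\Delta)|,\qquad\Delta=Rx^{4h+e}\lambda\,(V(s)-V(s')).$$
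The inner mean vanishes unless the coefficient of $x^{2i-1}$ in $\Delta$ is zero for every $i\ge h$.

Fix $s'$. Since $\varphi_\eta\mathbf K^{-1}$ is an isometry, $x^e(V(s)-V(s'))$ lies in $\mathbb S$ and its first $4h$ digits are uniform. The same holds after multiplication by the unit $\lambda R/x^{\deg R}$. So the coefficients of $x^j$ in $\Delta$ are independent and uniform for $\deg R\le j<\deg R+4h$. This range contains the $h$ exponents $2i-1$ with $h\le i<2h$. Hence $E_\gamma\Theta^2\le q^{-h}$, and (10) follows.

By (10) and Fourier inversion, replacing the first $k$ digits of $B$ by uniform digits independent of $(Y_h,Z_h)$ costs at most $6q^{k-h/2}$. Now apply (9) at level $h$, and discard the event $Y_h=*$. The total error is at most $11q^{k-h/2}=11q^{-5k}\le q^{-k}$. $\square$

### B. The Symbols of the Iterates

We can now answer the question of the introduction.

**Theorem 7 (Independence Theorem).** *There is an integer $C=C(q)$ with the following property. Let $r,k\ge1$, let $a\in\mathbb F_q^\infty$ be uniform, and let $N\ge C^rk$. Consider*

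- *the $r+1$ windows $\mathbf K^j(a)_{N+1}\dots\mathbf K^j(a)_{N+k}$, for $0\le j\le r$;*
- *the $r$ tails of $\mathbf K^j(a_1\dots a_N)$, for $1\le j\le r$.*

*Together they are $q^{-k}$-close to $2r+1$ independent variables, the windows being uniform and the tails ideal.*

*The same holds conditionally on a prefix $u_0$ of $a$, provided that $N\ge|u_0|+C^rk$ and that $\mathbf K(u_0),\dots,\mathbf K^r(u_0)$ have tails of length at most $k$.*

*Proof.* Take $C=2C_0$, and apply Theorem 6 at depth $\max(k,r)\le2^rk$. We may then replace the germs after $N$ symbols by independent ideal germs $(w_j,\sigma_j)$, $1\le j\le r$.

Window $0$ is uniform and independent of these germs. Window $j$ is the image of window $j-1$ under $\sigma_j$. By (5) and the uniformity of $\beta$, the image of any fixed word under $\sigma_j$ is uniform and independent of $w_j$. $\square$

*Remarks.* (i) The windows are functions of $a_1\dots a_{N+k}$. If $k>N/r$, they therefore take at most a fraction $1/q$ of the possible values. So for fixed $r$, the admissible length $k=\lfloor N/C^r\rfloor$ is optimal up to a constant factor.

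(ii) The number of iterates may grow with $N$. For instance, one may take $k=\lfloor\sqrt N\rfloor$ and $r=\lfloor\frac12\log_CN\rfloor$.

## VI. Consequences for Linear and Jump Complexity

Throughout this section, $a$ is uniform, $r\ge1$ is fixed, and implied constants may depend on $q$ and $r$.

Let $L_a(n)$ be the linear complexity of $a_1\dots a_n$, let $m_a(n)=2L_a(n)-n$ be its deviation, and let $J_a(n)$ be the number of jumps of $L_a$ up to $n$. We use three facts from [10, §§III.A, IV.C, IV.E]:

- $J_a(n)$ counts the leading coefficients of blocks among the first $n$ symbols of $\mathbf K(a)$.
- $m_a(n)$ is a function of the tail of $\mathbf K(a_1\dots a_n)$. It equals $-e$ if that tail is $0^e$.
- $P(|m_a(n)|\ge y)=O(q^{-y})$, uniformly in $n$.

By Theorem 7, the $r$ deviations $m_{\mathbf K^ja}(n)$, $0\le j<r$, are independent up to an error exponentially small in $n$. We now derive almost sure statements.

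### A. Joint Normality

We compare the rows $a,\mathbf Ka,\dots,\mathbf K^ra$ with $r+1$ independent uniform rows. A star marks this second model. For $N\ge2$, let $W_N$ consist of the tails of rows $1,\dots,r$ at time $N$ and the next $\lceil8\log_qN\rceil$ symbols of all rows.

**Lemma 8.** *Let $F_N$ be real functions of $W_N$, bounded by $1$. For $N\le N'$,*
$$EF_{N'}-E^*F_{N'}=O(N'^{-4}),\qquad\mathrm{Cov}(F_N,F_{N'})-\mathrm{Cov}^*(F_N,F_{N'})=O(N'^{-4}).$$
*Moreover, $\sum_{N\le n}(F_N-E^*F_N)=o(n)$ almost surely.*

*Proof.* By Proposition 4, the conclusion of Theorem 7 also holds in the starred model, with error $O(q^{-k/2})$. Let $N'$ be large, and put $k=\lceil8\log_qN'\rceil$ and $N_0=N'-C^rk$. The first estimate follows at once.

Suppose that $N+k\le N_0$. Condition on the first $N_0$ symbols of all rows. They determine $W_N$. By (1), the tails at $N_0$ have length at most $k$, except with probability $rq^{-k/2}$. In that case $W_{N'}$ is conditionally $O(q^{-k/2})$-close to a fixed law. So both covariances are $O(N'^{-4})$.

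Suppose that $N+k>N_0$. Then $W_N$ and $W_{N'}$ are functions of the tails at $N$ and the next $(C^r+2)k$ symbols. In both models, these data are $O(N'^{-4})$-close to the same law. This proves the second estimate.

For each $N'$, only $O(\log N')$ values of $N$ fall under the second case. Hence $\mathrm{Var}\sum_{N\le n}F_N=O(n\log n)$. Chebyshev's inequality and the Borel–Cantelli lemma give the last claim along the squares. Since the terms are bounded, it follows for all $n$. $\square$

**Corollary 9.** *For almost all $a$ and all integers $i\le j$, the sequence of columns $(\mathbf K^i(a)_n,\dots,\mathbf K^j(a)_n)$, $n\ge1$, is normal over the alphabet $\mathbb F_q^{j-i+1}$.*

*Proof.* Since $\mathbf K^i$ preserves the uniform measure, we may take $i=0$. Apply Lemma 8 to the indicator of each finite pattern. $\square$

### B. Jump Complexity

Let $S_n\in\mathbb R^r$ have the coordinates
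$$\frac{J_{\mathbf K^ja}(n)-\frac{q-1}{2q}\,n}{\sqrt{(q-1)/(2q^2)}},\qquad0\le j<r.$$

**Theorem 10 (Joint Law of the Iterated Logarithm).** *The vector $S_n/\sqrt n$ converges in law to the standard Gaussian on $\mathbb R^r$. Almost surely, the set of limit points of $S_n/\sqrt{2n\log\log n}$ is the closed Euclidean unit ball.*

*Proof.* Let $I_{j,i}=1$ if the tail of $\mathbf K^{j+1}(a)$ at time $i-1$ contains no nonzero symbol, and $I_{j,i}=0$ otherwise. Put
$$d_{j,i}=I_{j,i}\Big(1_{\mathbf K^{j+1}(a)_i\ne0}-\frac{q-1}q\Big).$$
Since $\mathbf K^{j+1}$ is an isometry, these are bounded martingale differences for the filtration generated by $a$.

In each block, exactly half of the positions have $I_{j,i}=1$. So $\sum_{i\le n}I_{j,i}$ differs from $n/2$ by at most the length of the tail at time $n$. By (1), this length has bounded mean and is almost surely $O(\log n)$. Hence, almost surely,
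$$J_{\mathbf K^ja}(n)-\frac{q-1}{2q}\,n=\sum_{i\le n}d_{j,i}+O(\log n).$$

For $i\ge3$, the product $d_{j,i}d_{j',i}$ is a function of $W_{i-1}$. Its starred mean is $0$ for $j\ne j'$, and $\frac{q-1}{q^2}E^*I_{j,i}$ for $j=j'$. Lemma 8 gives
$$\frac1n\sum_{i\le n}d_{j,i}d_{j',i}\longrightarrow\frac{q-1}{2q^2}\,1_{j=j'}\quad\text{almost surely.}$$
The predictable covariations have the same asymptotics, because they differ from these sums by martingales with bounded increments.

For a unit vector $\theta$, therefore, $\theta\cdot S_n=M_n+O(\log n)$, where $M_n$ is a martingale with bounded increments whose predictable variation is almost surely asymptotic to $n$. For such a martingale, $M_n/\sqrt n$ is asymptotically standard normal [5, Cor. 3.1], and $\limsup M_n/\sqrt{2n\log\log n}=1$ almost surely [9]. The first assertion follows by the Cramér–Wold device.

Now apply the iterated logarithm law to a countable dense set of unit vectors. The normalized sequence is bounded, and its limit set lies in the unit ball. For each of these $\theta$, the limit set contains a point $y$ with $\theta\cdot y=1$, which must be $\theta$ itself. So it contains the unit sphere. As in Finkelstein [4], we apply this with $r+1$ coordinates and project onto the first $r$ to obtain the whole ball. $\square$

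For $r=1$ this contains [10, Th. 25].

### C. Lévy Classes for Simultaneous Deviations

The quantity
$$m^{(r)}_a(n)=\min_{0\le j<r}|m_{\mathbf K^ja}(n)|$$
is large when $r$ iterates have an atypical linear complexity at the same length.

**Theorem 11.** *Let $f\colon\mathbb N\to[0,\infty)$ be nondecreasing. Then*
$$P\big(m_a^{(r)}(n)\ge f(n)\text{ infinitely often}\big)=\begin{cases}0,&\sum_nq^{-rf(n)}<\infty,\\1,&\sum_nq^{-rf(n)}=\infty.\end{cases}$$
*In particular, $\limsup m_a^{(r)}(n)/\log_qn=1/r$ almost surely.*

In the notation of [10], the two cases are $f\in UUC(m^{(r)})$ and $f\in ULC(m^{(r)})$. For $r=1$ the criterion goes back to Niederreiter [7].

*Proof.* By Lemma 8,
$$P\big(m_a^{(r)}(n)\ge f(n)\big)=O(q^{-rf(n)}+n^{-4}).$$
This settles the convergent case.

In the divergent case put $g(i)=\lceil f(4i)\rceil$. By monotonicity, $\sum_iq^{-rg(i)}=\infty$. Keep only those $i$ with $g(i)\le2\log_qi$. The others contribute a finite amount to this sum.

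Let $E_i$ be the event that, in each of the rows $1,\dots,r$, the tail at time $2i$ is empty and the next $g(i)$ symbols are zero. This event is determined by $W_{2i}$. On it, at $n=2i+g(i)\le4i$, we have $m_a^{(r)}(n)=g(i)\ge f(n)$.

Equivalently, $E_i$ says that in each of these rows $i$ is a mark and $i+1,\dots,i+g(i)$ are not. By Lemma 1,
$$P^*(E_i)=(1-1/q)^rq^{-rg(i)},$$
and in the starred model two distinct events $E_i$ are disjoint or independent. Their starred covariances are thus nonpositive.

Let $T_n$ count the retained $i\le n$ for which $E_i$ occurs. Lemma 8 gives $ET_n\to\infty$ and $\mathrm{Var}\,T_n\le ET_n+O(1)$. By Chebyshev's inequality and monotonicity, $T_n\to\infty$ almost surely. $\square$

*Open Problem.* Can the condition $N\ge C^rk$ in Theorem 7 be replaced by $N\ge Crk$? By Remark (i), this would be optimal in both parameters. Our proof reaches only logarithmically many iterates at position $N$. In particular, it does not decide the conjecture in [10, §IV.D] about the diagonal sequence $(\mathbf K^n(a)_n)$.

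## VII. Conclusion

For uniform input over any finite field, a fixed number of iterates of $\mathbf K$ behave like independent random sequences on windows whose length is a small fixed multiple of their position. The error is exponentially small. The coin tossing model of [10] thus extends from one iterate to several at once. It yields joint normality, a joint Law of the Iterated Logarithm for the jump complexities, and a sharp criterion for simultaneous deviations of the linear complexities.
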